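\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\BR}{BR}

\begin{document}

\title[Rationalizability in semidefinite network games]{Rationalizability in semidefinite network games: undecidability and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}


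\begin{abstract}
In a semidefinite network game, every node of a graph chooses a density matrix and collects bilinear payoffs from its edges. In the zero-sum case, the Nash equilibria are known to form the projection of a spectrahedron. We study the rationalizable strategies, that is, those which survive the iterated elimination of strictly dominated strategies. We show that rationalizability and dominance solvability are undecidable for games with rational payoffs on one fixed graph in which every player holds a single qubit. Both problems are decidable if the strategies are real symmetric $2\times2$ matrices. They remain undecidable for zero-sum games on a fixed graph if matrices of size up to three are allowed, even when the Nash equilibrium is unique and known. Finally, a compact convex set containing the origin is a rational projection of a player's rationalizable strategies in a rational two-player zero-sum semidefinite game, of unrestricted size, if and only if it is effectively closed.
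\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In a normal form game, a rational player does not use a strictly dominated strategy. If this is common knowledge, then dominated strategies can be removed again and again. The strategies that remain are the \emph{rationalizable} ones of Bernheim \cite{bernheim} and Pearce \cite{pearce}, in the version that allows correlated beliefs. When a single profile remains, the game is called \emph{dominance solvable} \cite{moulin}. In that case the players can find the Nash equilibrium by reasoning alone, and all adaptive learning processes in the sense of Milgrom and Roberts converge to it \cite{milgrom-roberts}. For finite games, the elimination can be carried out in polynomial time, see \cite{kpt,conitzer-sandholm}. This also holds for polymatrix games, where each round takes one linear program per pure strategy.

\emph{Semidefinite games} \cite{itt} replace probability vectors by density matrices, and they model one-round quantum games \cite{jain-watrous}. Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} introduced their network version. Extending a theorem of Cai et al.\ \cite{ccdp}, they proved that the Nash equilibria of a zero-sum semidefinite network game are obtained from one semidefinite program and form the projection of a spectrahedron. That work is the starting point of this paper. Other parts of the finite theory have been transferred as well, among them the PPAD bound for approximate equilibria \cite{bostanci-watrous}, Lemke--Howson paths \cite{lemke-howson}, no-regret learning \cite{lpsv}, and the relation between zero-sum games and conic programs \cite{itt,eitt}.

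These results suggest that one passes from finite games to semidefinite games by replacing linear programs with semidefinite programs. We show that this fails for iterated dominance. Every single round of elimination is a decidable semialgebraic operation. The sequence of rounds, however, can simulate an arbitrary computation, already for the smallest quantum systems. The table summarizes the situation.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Strategies & Payoffs & Dominance solvability \\
\hline
Simplex & arbitrary & polynomial time \\
\hline
Real symmetric, size $2$ & arbitrary & decidable (Theorem~\ref{th:real}) \\
\hline
Hermitian, size $2$ & arbitrary & undecidable (Theorem~\ref{th:qubit}) \\
\hline
Hermitian, size $\le 3$ & zero-sum & undecidable (Theorem~\ref{th:zerosum}) \\
\hline
\end{tabular}
\end{table}

In more detail, we prove the following for games with rational payoffs.
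\begin{enumerate}
\item On a fixed graph with one qubit per player, it is undecidable whether a game is dominance solvable, and whether a given strategy is rationalizable. With real symmetric $2\times 2$ strategies, both questions are decidable on all graphs. Thus the threshold lies between the disc and the three-dimensional ball.
\item If the players have at most three levels, both questions are undecidable even for zero-sum games on a fixed graph that all have the same unique Nash equilibrium.
\item Among the compact convex sets containing the origin, the rational projections of rationalizable sets are exactly the effectively closed sets. Two-player zero-sum games, of a size depending on the set, suffice to obtain all of them (Theorem~\ref{th:universal}).
\end{enumerate}
All statements concern exact best responses, and the constructions make use of exact ties.

Iterated dominance in general infinite games is known to be delicate, see, e.g., \cite{dufwenberg-stegeman,arieli}. Our games have compact strategy sets of finite dimension and bilinear payoffs, and we are not aware of an earlier undecidability result for them. We use Conway's arithmetic model of computation \cite{conway}. The third result also uses the standard simulation of machines by piecewise affine systems \cite{moore,kcg}, and it is similar in spirit to Hochman's realization theorem in symbolic dynamics \cite{hochman}.

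For qubits, a direct simulation of this kind meets two obstacles. Each round takes convex hulls, and it forgets all correlations between different players. We therefore store information in the set of points at which a convex set touches a circle. Minkowski sums intersect such contact sets, and linear maps move them by M\"obius transformations. The main step is a qubit player whose best responses form the \emph{union} of two contact sets.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Qubits and the circle}
\label{su:circle}
We write $|\cdot|$ for the Euclidean norm and for the associated operator norm, and we set $s^+=\max(s,0)$. A \emph{density matrix} is a positive semidefinite Hermitian matrix of trace one. Those of size two are the matrices
\begin{equation}
\label{eq:bloch}
X=\frac12\begin{pmatrix}1+x_3 & x_1-\mathrm{i}x_2\\ x_1+\mathrm{i}x_2 & 1-x_3\end{pmatrix},
\qquad x\in\B=\{x\in\R^3: |x|\le1\}.
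\end{equation}
We identify $X$ with its \emph{Bloch vector} $x$ and put $\eta=(0,0,1)$. The real symmetric density matrices form the disc $x_2=0$.

We parametrize the unit circle by $\T=\R\cup\{\infty\}$ through
\[
e(\tau)=\frac{(2\tau^2+2\tau,\ 2\tau+1)}{2\tau^2+2\tau+1},\qquad e(\infty)=(1,0).
\]
The involution $\sigma(\tau)=-\tau/(2\tau+1)$ acts as a reflection, namely $e(\sigma(\tau))=(-e_1(\tau),e_2(\tau))$. We use the two closed arcs
\[
J=\{\tau: e_1(\tau)\ge \tfrac35\}=\T\setminus(-\tfrac32,\tfrac12)
\quad\text{and}\quad
J'=\T\setminus(-\tfrac18,\tfrac18).
\]
Both $J$ and $\sigma(J)=[-\frac34,-\frac14]$ lie in $J'$, and $|e_1(\tau)|\le\frac7{25}$ for $\tau\notin J'$.

For $\tau\in\T$ and $y\in\R^3$ let
\[
\ell_\tau(y)=e_1(\tau)y_1+e_2(\tau)y_2-y_3 .
\]
We say that $y$ \emph{represents} $\tau$ if it is a positive multiple of $(e(\tau),1)$. Equivalently, $y\neq0$, $\ell_\tau(y)=0$ and $\ell_{\tau'}(y)\le0$ for all $\tau'\in\T$.

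\begin{lemma}
\label{le:moebius}
For every M\"obius transformation $g$ with rational coefficients there are an invertible matrix $L_g\in\Q^{3\times3}$ and a continuous function $\kappa_g:\T\to(0,\infty)$ such that
\[
\ell_\tau(L_gy)=\kappa_g(\tau)\,\ell_{g(\tau)}(y)\quad\text{for all }\tau\in\T,\ y\in\R^3 .
\]
In particular, if $y$ represents $g(\tau)$, then $L_gy$ represents $\tau$.
\end{lemma}

\begin{proof}
The map that sends $y$ to the homogenization of $(2\tau^2+2\tau+1)\ell_\tau(y)$ is a rational linear isomorphism from $\R^3$ to the binary quadratic forms. Let $L_g$ correspond to the linear substitution by a rational matrix of $g$. Then $\kappa_g$ is a quotient of two positive definite binary forms.
\end{proof}

\subsection{Computability}
\label{su:computability}
By Tarski's theorem, quantifiers can be eliminated effectively from first-order formulas over the ordered field $\R$ with rational coefficients, see \cite{bpr}. A compact set $E\subseteq\R^k$ is \emph{effectively closed} if its complement is the union of a computable sequence of open rational boxes.

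Given a finite list of positive fractions, consider the following process on the positive integers. Replace $n$ by $\alpha n$, where $\alpha$ is the first fraction in the list for which $\alpha n$ is an integer, and stop if there is none. Conway \cite{conway} constructed a fixed list for which the set of starting values on which the process stops is complete among the recursively enumerable sets.

Let $P\ge2$ be a common multiple of the denominators in this list. The action taken at $n$ depends only on the residue $r\in[P]=\{1,\dots,P\}$ of $n$ modulo $P$. Call $r$ \emph{final} if the process stops, and otherwise let $\alpha_r$ be the fraction that is applied. Choose an integer $M\equiv1\pmod P$ so large that
\[
\lambda_r:=M\alpha_r\ge16\quad\text{for all non-final } r .
\]
Using $\lambda_r$ in place of $\alpha_r$ multiplies the $k$-th iterate by $M^k$ and does not change its residue. We say that $n$ \emph{halts} if the iteration $n\mapsto\lambda_rn$, with $r\equiv n\pmod P$, reaches a final residue. The set of halting $n$ is then the same complete set. The numbers $P$ and $\lambda_r$ are fixed throughout.

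\section{The model}
\label{sec:model}

\subsection{Semidefinite network games}
We follow \cite{ittv}. The players are the nodes of a finite undirected graph, and the strategy set $\cX_i$ of player $i$ consists of all density matrices of a given size. The payoff of $i$ is
\[
p_i(X)=\sum_{j\in N(i)}\langle M_{ij},X_i\otimes X_j\rangle ,
\]
where $N(i)$ is the set of neighbors of $i$ and the $M_{ij}$ are Hermitian. The game is \emph{zero-sum} if $\sum_ip_i$ vanishes identically. We call matrices, games and linear maps \emph{rational} if all their entries have rational real and imaginary parts. Since the traces are fixed, every real function that is affine in $X_i$ and affine in $X_j$ can serve as the payoff on an edge.

If all matrices have size two, we speak of a \emph{qubit network}. Write $x^i\in\B$ for the Bloch vector of player $i$. Up to a term that does not depend on $x^i$, the payoff of $i$ is
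\begin{equation}
\label{eq:field}
\langle x^i,f^i\rangle,\quad\text{where}\quad f^i=\beta^i+\sum_{j\in N(i)}A_{ij}x^j .
\end{equation}
We call $f^i$ the \emph{field} of player $i$. On a graph without isolated nodes, any rational $\beta^i$ and $A_{ij}$ come from a rational game. If $f^i\ne0$, the unique best response is $f^i/|f^i|$. If $f^i=0$, every strategy is a best response.

\subsection{Rationalizability and dominance}
For a family $S=(S_i)$ of nonempty sets $S_i\subseteq\cX_i$, let $\BR_i(S)$ be the set of strategies of $i$ that are a best response to some profile in $\prod_{j\neq i}\conv S_j$. A belief about the opponents enters $p_i$ only through the means of its marginals. Thus $\BR_i(S)$ consists of the best responses to beliefs on $S$, whether these are independent or correlated. Define
\[
R_i^0=\cX_i,\qquad R_i^{t+1}=\BR_i(R^t),\qquad R_i=\bigcap_{t\ge0}R_i^t .
\]
The elements of $R_i$ are the \emph{rationalizable} strategies, and the game is \emph{dominance solvable} if every $R_i$ is a single point.

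By induction, the sets $R_i^t$ are nonempty, compact and decreasing. The payoff $p_i$ is affine in $X_i$ and jointly affine in $X_{-i}$. So, by the minimax theorem, $X_i\notin R_i^{t+1}$ if and only if some strategy of $i$ is strictly better than $X_i$ against all of $\prod_{j\ne i}R_j^t$. Hence the recursion is the iterated elimination of strictly dominated strategies, as in \cite{pearce}.

Call a family $S$ \emph{self-supporting} if $S_i\subseteq\BR_i(S)$ for all $i$. The following facts are standard.

\begin{lemma}
\label{le:basic}
We have $R_i=\BR_i(R)$ for all $i$, and every self-supporting family is contained in $R$. For a rational game, each $R_i^t$ is semialgebraic, and a description of it can be computed.
\end{lemma}

\begin{proof}
Monotonicity of $\BR$ gives $\BR_i(R)\subseteq R_i$ and, by induction on $t$, the statement on self-supporting families. Let $X_i\in R_i$. For each $t$, it is a best response to a profile in $\prod_{j\ne i}\conv R_j^t$. By Carath\'eodory's theorem and compactness, a limit point of these profiles lies in $\prod_{j\ne i}\conv R_j$, and $X_i$ is a best response to it. Carath\'eodory's theorem also shows that one round is a first-order operation.
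\end{proof}

\begin{example}
Let two qubit players have the fields $f^i=(2x^j_1,0,1)$, where $\{i,j\}=\{1,2\}$. For $t\ge1$, the set $R_i^t$ is the arc of all unit vectors $(x_1,0,x_3)$ with $x_3>0$ and $|x_1|\le s_t$. Here $s_0=1$ and $s_{t+1}=2s_t/\sqrt{1+4s_t^2}$. The numbers $s_t$ decrease strictly to $\sqrt3/2$, so the elimination never stops.
\end{example}

\section{Rationalizability in qubit networks}
\label{sec:qubit}

\subsection{The real case}
In the example, the surviving sets are described by finitely many parameters. This is always so for real matrices of size two.

\begin{theorem}
\label{th:real}
Consider a rational semidefinite network game in which the strategies of every player are the real symmetric density matrices of size two. Then the sets $R_i$ are semialgebraic, and descriptions of them can be computed. In particular, dominance solvability and the rationalizability of a rational strategy are decidable.
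\end{theorem}

\begin{proof}
The strategy sets are discs. The fields of $i$ against $\prod_{j\ne i}\conv R_j$ form a compact convex set in the plane. If this set contains $0$, then $R_i$ is the whole disc. Otherwise $R_i$ is its radial projection to the circle, which is a closed arc $\{x:|x|=1,\ \langle x,v\rangle\ge c\}$. By Lemma~\ref{le:basic}, a strategy lies in $R_i$ if and only if it lies in the $i$-th member of some self-supporting family of discs and closed arcs. This is a first-order condition.
\end{proof}

With one more dimension, a player can carry a whole planar convex set, and the answer changes.

\begin{theorem}
\label{th:qubit}
There is a computable sequence $\Gamma_1,\Gamma_2,\dots$ of rational qubit networks on one fixed graph, differing only in one payoff matrix of a player $0$, with the following properties.
\begin{enumerate}
\item If $n$ halts, then $\Gamma_n$ is dominance solvable and $R_0=\{\eta\}$.
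\item If $n$ does not halt, then every strategy of player $0$ is rationalizable in $\Gamma_n$.
\end{enumerate}
\end{theorem}

The rest of this section is devoted to the proof.

\subsection{Three types of players}
\label{su:gates}
We write $d=x^0$ for the strategy of player $0$, and we call all other players \emph{gates}. To each gate we attach an affine function $y=y(x)\in\R^3$ of its own strategy, called its \emph{signal}. The signal only serves to describe the fields of the other players. For a parameter $\delta>0$, the three types of gates are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|c|c|c|}
\hline
Type & Field $f$ & Signal $y(x)$\\
\hline
guard & $(3d_1,\ 3d_2,\ 4)$ & $(x_1,\ x_3,\ 1)$\\
\hline
relay & $\big(3(d_1+\delta u_1),\ 3(d_2+\delta u_2),\ 4(1+\delta u_3)\big)$ & $(\frac53x_1,\ \frac53x_2,\ 1)$\\
\hline
fold & $(15w_1+20d_1,\ 9w_2,\ 12)$ & $(12-25x_3,\ 16x_2,\ 12x_3)$\\
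\hline
\end{tabular}
\end{center}

The \emph{input} $u\in\R^3$ of a relay is a linear function of the signals of other gates. The input $w\in\R^2$ of a fold is taken from a relay, whose signal is $(w,1)$.

As $d$ ranges over $\B$, the best responses of a guard form the cap $\{x:|x|=1,\ x_3\ge\frac45\}$, and each of them occurs with $d_3=0$. On this cap we have $\ell_\tau(y(x))\le0$ for all $\tau$, and $\ell_\infty(y(x))<0$. For $\tau\in[-\frac14,\frac12]$ we have $e_2(\tau)\ge\frac45$. So the cap contains $(e_1(\tau),0,e_2(\tau))$, whose signal represents $\tau$.

\begin{lemma}
\label{le:relay}
Let the input of a relay range over a compact set $U$ on which $\delta|u|\le\frac1{400}$, and let $d$ range over $\B$. Put $H(\tau)=\max_{u\in U}\ell_\tau(u)$, and let $h(\tau)$ be the maximum of $\ell_\tau(y(x))$ over all best responses $x$.
\begin{enumerate}
\item For all $\tau$ we have $h(\tau)\le2\delta H(\tau)^+$. If $H(\tau)<0$, then $h(\tau)<0$.
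\item If $u$ represents $\tau$ and $d=(e(\tau),0)$, then the best response is $(\frac35e(\tau),\frac45)$. Its signal is $(e(\tau),1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e=e(\tau)$ and consider the unit vectors $v=(\frac35e,\frac45)$ and $\nu=(\frac45e,-\frac35)$. Then $\frac53(e,0)=v+\frac43\nu$. For $x=f/|f|$ this gives
\[
\ell_\tau(y(x))=\big(\langle v,x\rangle-1\big)+\frac{16}{5|f|}\big(e_1d_1+e_2d_2-1+\delta\,\ell_\tau(u)\big).
\]
Now (1) follows from $\langle v,x\rangle\le1$, $e_1d_1+e_2d_2\le1$, $|f|\ge2$ and compactness. In (2), the field is a positive multiple of $(3e,4)$.
\end{proof}

The next lemma provides the union of contact sets. Geometrically, the fold maps the two halves of the unit circle to arcs of two disjoint circles on the Bloch sphere. These circles are mirror images of each other, and the signal does not distinguish them.

\begin{lemma}
\label{le:fold}
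Let the input of a fold range over a compact set $C\subseteq\R^2$, and let $d$ range over $\B$. Assume that $H(\tau)=\max_{w\in C}\ell_\tau(w,1)$ is at most $\frac1{100}$ for all $\tau$, and put $\varepsilon=\max_{J'}H^+$. Let $h(\tau)$ be the maximum of $\ell_\tau(y(x))$ over all best responses $x$. Then the following holds for $\tau\in J$.
\begin{enumerate}
\item We have $h(\tau)\le36\varepsilon$. If $\varepsilon=0$ and $h(\tau)=0$, then $H(\tau)=0$ or $H(\sigma(\tau))=0$.
\item If $w\in\{e(\tau),e(\sigma(\tau))\}$ and $d=(\operatorname{sign}w_1,0,0)$, then the signal of the best response represents $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x=f/|f|$, the signal is
\[
y(x)=\frac{144}{|f|}\,\big(F(w,d),1\big),\quad\text{where}\quad F(w,d)=\Big(\frac{|f|-25}{12},\ w_2\Big).
\]
The factor $144/|f|$ lies in $(0,12]$, and $F$ is $3$-Lipschitz in $w$. The numbers in the field were chosen so that
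\begin{equation}
\label{eq:square}
(15|w_1|+20)^2+81w_2^2+144=(25+12|w_1|)^2+81(|w|^2-1).
\end{equation}
The left-hand side is at least $|f|^2$, with equality for $d_1=\operatorname{sign}w_1\ne0$. In the situation of (2) we therefore get $F=(|w_1|,w_2)=e(\tau)$.

For (1), write $e=e(\tau)$ and recall that $e_1\ge\frac35$. If $|w|\le1$, then \eqref{eq:square} gives $F_1\le|w_1|$, and so
\begin{equation}
\label{eq:inside}
\langle e,F(w,d)\rangle\le e_1|w_1|+e_2w_2\le1 .
\end{equation}
Equality throughout forces $w\in\{e(\tau),e(\sigma(\tau))\}$. If $|w|>1$, write $w/|w|=e(\tau')$ and note that $|w|-1\le H(\tau')$. We apply \eqref{eq:inside} to $e(\tau')$ and use the Lipschitz bound. For $\tau'\in J'$ this gives $\langle e,F\rangle\le1+3\varepsilon$, and this case does not occur if $\varepsilon=0$. For $\tau'\notin J'$ we have $|e_1(\tau')|\le\frac7{25}$, and thus
\[
\langle e,F\rangle\le\tfrac35\cdot\tfrac7{25}+\tfrac45\cdot\tfrac{24}{25}+\tfrac3{100}<1 .
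\]
Hence $h(\tau)\le36\varepsilon$. If $\varepsilon=0=h(\tau)$, then $C$ contains $e(\tau)$ or $e(\sigma(\tau))$. Since $\tau$ and $\sigma(\tau)$ lie in $J'$, the function $H$ vanishes at the corresponding point.
\end{proof}

\subsection{The network}
\label{su:network}
Write $y^i$ for the signal of gate $i$, and let $\gamma(\tau)=\frac18+\frac3{16\tau}$. This map sends $\T\setminus(-\frac12,\frac12)$ onto $[-\frac14,\frac12]$, and $\gamma(0)=\infty$. The network has the following gates.
\begin{itemize}
\item A guard $g$.
\item Relays $m_1,m_2,m_3$ with the respective inputs
\[
L_\gamma y^g+L_{\tau\mapsto\tau-P}\,y^{m_3},\qquad y^{m_1},\qquad y^{m_2}.
\]
\item For each final $r\in[P]$, a relay $c_r$ with input $L_{\tau\mapsto\tau-r}\,y^{m_1}$.
\item For each non-final $r\in[P]$, a relay $b_r$ with input
\[
L_{\tau\mapsto\lambda_r\tau}\,y^{a}+L_{\tau\mapsto\sigma(\tau)-r}\,y^{m_1},
\]
and a fold $c_r$ that takes its input from $b_r$.
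\item A relay $a$ with input $\sum_{r=1}^Py^{c_r}$.
\end{itemize}
We say that $j$ \emph{reads} $i$ if $x^i$ occurs in the field of $j$, and we join such players by an edge. Every gate reads player $0$, and no two gates read each other.

The role of the $m_k$ is to recognize the nonnegative multiples of $P$. For non-final $r$, the fold $c_r$ accepts a positive integer $n$ if $n\not\equiv r \pmod P$ or if $a$ accepts $\lambda_rn$. The relay $a$ accepts what all the $c_r$ accept.

The signals, the inputs, and their Lipschitz constants as functions of the strategies have bounds that do not depend on $\delta$. Let $\kappa\ge1$ bound the finitely many functions $\kappa_g$ involved. We fix a rational $\delta>0$ such that $\delta|u|\le\frac1{400}$ for all inputs of relays and $144\,\delta\kappa P<1$. One more smallness condition is imposed in the proof of Theorem~\ref{th:qubit}.

Let $\Gamma_\ast$ be the game in which the field of player $0$ is zero. Denote its surviving sets by $R_i^{\ast,t}$ and its rationalizable sets by $R^\ast_i$. Then $R_0^\ast=\B$. For a gate $i$ put
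\[
h_i(\tau)=\max\{\ell_\tau(y^i(x)):x\in R^\ast_i\}.
\]

\begin{proposition}
\label{pr:sound}
If $n$ halts, then $h_a(n)<0$.
\end{proposition}

\begin{proof}
Since $R_i^\ast=\BR_i(R^\ast)$, Lemmas~\ref{le:relay} and~\ref{le:fold} apply with $h=h_i$. The summands of each input belong to distinct players and therefore vary independently. By Lemma~\ref{le:moebius}, the function $H$ of a relay is thus a sum of terms $\kappa_g(\tau)h_j(g(\tau))$, one for each summand. Every relay satisfies $h_i\le\frac1{100}$ on $\T$ by Lemma~\ref{le:relay}, as Lemma~\ref{le:fold} requires.

We begin with the relays $m_k$. Let $\varepsilon_k=\max_\T h_{m_k}^+$. Since the guard satisfies $h_g\le0$, Lemma~\ref{le:relay} gives
\[
\varepsilon_1\le2\delta\kappa\,\varepsilon_3,\qquad \varepsilon_3\le2\delta\,\varepsilon_2,\qquad \varepsilon_2\le2\delta\,\varepsilon_1 .
\]
So all three numbers vanish. From $h_g(\gamma(0))<0$ we get $h_{m_1}(0)<0$. Moreover, $h_{m_1}(\tau)<0$ implies in turn $h_{m_2}(\tau)<0$, $h_{m_3}(\tau)<0$ and $h_{m_1}(\tau+P)<0$. Consequently,
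\begin{equation}
\label{eq:mask}
h_{m_1}\le0\text{ on }\T,\quad\text{and}\quad h_{m_1}(kP)<0\text{ for }k=0,1,2,\dots
\end{equation}

Next let $\varepsilon=\max_Jh_a^+$. For final $r$ we have $h_{c_r}\le0$ by \eqref{eq:mask}. For non-final $r$, the bound $\lambda_r\ge16$ implies $\lambda_rJ'\subseteq J$. Hence $h_{b_r}\le2\delta\kappa\varepsilon$ on $J'$, and $h_{c_r}\le72\delta\kappa\varepsilon$ on $J$. The relay $a$ now gives $\varepsilon\le144\,\delta^2\kappa P\varepsilon$, so $\varepsilon=0$. We conclude that $h_a$ and all $h_{c_r}$ are nonpositive on $J$, and that all $h_{b_r}$ are nonpositive on $J'$.

Every positive integer $n$ lies in $J$. Suppose that $h_a(n)=0$, and let $r\in[P]$ be the residue of $n$. Then $h_{c_r}(n)=0$ by Lemma~\ref{le:relay}. If $r$ were final, we would get $h_{m_1}(n-r)=0$, contrary to \eqref{eq:mask}. So $c_r$ is a fold, and $h_{b_r}(\tau)=0$ for some $\tau\in\{n,\sigma(n)\}$ by Lemma~\ref{le:fold}. This forces
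\[
h_a(\lambda_r\tau)=0\quad\text{and}\quad h_{m_1}(\sigma(\tau)-r)=0 .
\]
By \eqref{eq:mask}, the second equation excludes $\tau=\sigma(n)$. Thus $h_a(\lambda_rn)=0$. By induction, $n$ does not halt.
\end{proof}

For the converse we exhibit a self-supporting family.

\begin{proposition}
\label{pr:complete}
There are nonempty sets $S_i\subseteq\B$, one for each gate, with the following properties.
\begin{enumerate}
\item Each $x\in S_i$ is the best response of $i$ to a profile in which $d_3=0$ and every gate $j$ read by $i$ plays in $S_j$.
\item For every $n$ that does not halt, the signal of some $x\in S_a$ represents $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
\[
Z=\R\setminus\bigcup_{k\ge0}\big(kP-\tfrac12,kP+\tfrac12\big),\qquad
W=(-\infty,-2]\cup\{n: n\text{ does not halt}\}.
\]
Note that $W\subseteq J$ and $\sigma(W)\subseteq[-\frac23,-\frac13]$. For each relay $i$ we define a set $T_i$ of parameters. We take $T_{m_k}=Z$, $T_a=W$, $T_{c_r}=W$ for final $r$, and
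\[
T_{b_r}=\{\tau:\lambda_r\tau\in W,\ \sigma(\tau)-r\in Z\}.
\]
For a relay let $S_i=\{(\frac35e(\tau),\frac45):\tau\in T_i\}$. Let $S_g$ be the cap of the guard. For a fold, let $S_{c_r}$ consist of the best responses to strategies in $S_{b_r}$ and $d=(\pm1,0,0)$. Then (2) holds, and so does (1) for the guard and the folds.

By Lemma~\ref{le:relay}(2), it remains to show that the input of each relay $i$ can be made to represent any given $\tau\in T_i$. It is enough to do so for each summand, using Lemma~\ref{le:moebius}. For $m_1$, observe that $\tau\in Z$ implies $\gamma(\tau)\in[-\frac14,\frac12]$ and $\tau-P\in Z$. For $m_2$, $m_3$ and $b_r$ the claim holds by definition. For the remaining relays we use that, for $\tau\in W$,
\[
\tau-r\in Z\quad\text{unless $\tau$ is a positive integer with residue $r$.}
\]
The exception cannot occur for final $r$, which settles the relays $c_r$.

For the relay $a$, we must show that every $\tau\in W$ is represented by the signal of a strategy in $S_{c_r}$, also when $c_r$ is a fold. By Lemma~\ref{le:fold}(2), it suffices that $\tau$ or $\sigma(\tau)$ lies in $T_{b_r}$. If $\tau$ is a positive integer with residue $r$, then $\lambda_r\tau$ does not halt and $\sigma(\tau)-r<-1$, so $\tau\in T_{b_r}$. Otherwise $\tau-r\in Z$ and $\lambda_r\sigma(\tau)\le-2$, so $\sigma(\tau)\in T_{b_r}$.
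\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qubit}]
Let $\Gamma_n$ arise from $\Gamma_\ast$ by giving player $0$ the field
\[
f^0=-\ell_n(y^a)\,\eta .
\]
Only the payoff of $0$ on the edge to $a$ depends on $n$.

If $n$ does not halt, then $f^0$ vanishes at a strategy in $S_a$. So the sets of Proposition~\ref{pr:complete}, together with $S_0=\B$, form a self-supporting family. Hence $R_0=\B$.

Now assume that $n$ halts. The rationalizable sets $R_i$ of $\Gamma_n$ are self-supporting in $\Gamma_\ast$ as well, so $R_i\subseteq R_i^\ast$. By Proposition~\ref{pr:sound}, the field $f^0$ is a positive multiple of $\eta$ on $\conv R_a$. Therefore $R_0=\{\eta\}$, and $R_g$ is a single point. Let $\Delta$ be the largest diameter of $R_i$ among the relays. The map $f\mapsto f/|f|$ is $1$-Lipschitz on $\{|f|\ge2\}$, and $d$ is now fixed. So the sets of the folds have diameter at most $K\Delta$, and consequently $\Delta\le\delta K'\Delta$, with constants $K,K'$ independent of $\delta$ and $n$. We require $\delta K'<1$. Then all the sets $R_i$ are single points.
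\end{proof}

\begin{corollary}
\label{co:qubit}
For rational qubit networks, dominance solvability is undecidable. Deciding whether a rational strategy is rationalizable is complete among the co-recursively enumerable problems. Both statements hold on a fixed graph.
\end{corollary}

\begin{proof}
A strategy that is not rationalizable is removed in some finite round, and this can be verified by Lemma~\ref{le:basic}. For the lower bounds, apply Theorem~\ref{th:qubit} to the strategy $-\eta$ of player $0$.
\end{proof}

\section{Rationalizability in zero-sum semidefinite network games}
\label{sec:zerosum}

In the preceding construction, a gate can read a neighbor without affecting it. On a zero-sum edge, the influence always goes both ways. We show that one additional level per player makes this feedback harmless.

\begin{theorem}
\label{th:zerosum}
There is a computable sequence $\widetilde\Gamma_1,\widetilde\Gamma_2,\dots$ of rational semidefinite network games on one fixed graph, with matrices of fixed sizes at most three and with a zero-sum game on every edge, such that the following holds. All the games have the same unique Nash equilibrium.
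\begin{enumerate}
\item If $n$ halts, then only this equilibrium survives after finitely many rounds of elimination.
\item If $n$ does not halt, then every strategy of the qubit player $0$ is rationalizable.
\end{enumerate}
In particular, Corollary~\ref{co:qubit} holds for zero-sum games with matrices of size at most three.
\end{theorem}

The feedback will lie in the narrow convex cone
\[
\cN=\{\zeta\in\R^3:|(\zeta_1,\zeta_2)|\le\zeta_3/4\}.
\]
For a gate $i$ of $\Gamma_\ast$, let $K_i^t$ be the set of positive multiples of its fields against $\prod_{j\neq i}\conv R_j^{\ast,t}$. This is a convex cone in the open upper half-space, and $R_i^{\ast,t+1}$ is its set of unit vectors.

\begin{lemma}
\label{le:cone}
For every gate $i$ and every $t$, we have $\cN\setminus\{0\}\subseteq K_i^t$.
\end{lemma}

\begin{proof}
Define the slope of $f$ as $(f_1,f_2)/f_3$. For the guard, and for a relay with any fixed input, varying $d$ produces all slopes of norm at most $\frac12$. Hence the surviving strategies of a relay produce all $w$ with $|w|\le\frac{\sqrt5}3$. With $d_1=0$, a fold then attains all slopes of norm at most $\frac9{12}\cdot\frac{\sqrt5}3>\frac14$.
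\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zerosum}]
Player $0$ keeps a qubit with Bloch vector $d$. All gates, and one new player $o$, get density matrices of size three. For such a matrix $X$, let $q=X_{33}$, and let $x\in\R^3$ be given by the linear functionals of \eqref{eq:bloch} applied to the upper left $2\times2$ block. The pairs $(q,x)$ that occur are those with $0\le q\le1$ and $|x|\le1-q$. If $q=0$, then $X$ is a qubit strategy and is determined by $x$. We write $\omega$ for the unique strategy with $q=1$. Finally, put
\[
\hat x=x+q\eta\in\B .
\]

Write the fields of the gates as in \eqref{eq:field}. We let $o$ read $a$ through the matrix $A_{oa}$ with $A_{oa}x=-\frac53\big(e_1(n)x_1+e_2(n)x_2\big)\eta$. For constants $\Lambda'\ge\Lambda>0$, the edge games consist of the following payments.
\begin{itemize}
\item If a gate $i$ is read by $j$, then $i$ pays to $j$ the amount
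\[
\langle x^j,A_{ji}\hat x^i\rangle-\Lambda(1-q^j)\,x^i_3 .
\]
\item Player $0$ pays to each gate $j$ the amount
\[
\langle x^j,\beta^j+A_{j0}d\rangle-\Lambda'(1-q^j)\big(d_3-\tfrac12\big).
\]
\item Player $0$ pays to $o$ the amount
\[
x_3^o(2-d_3)-(1-q^o)d_3-\Lambda'q^o\big(d_3-\tfrac12\big).
\]
\end{itemize}
We choose an integer $\Lambda$ that is at least five times the norm of each of the matrices $A_{ji}$. This can be done independently of $n$.

As before, call the coefficient of a player's own vector $x$ in its payoff the field. If the field $f$ of a three-level player is nonzero, then every best response has $x=(1-q)f/|f|$. The fields are as follows.

\smallskip
(a) The field of a gate $i$ is its field in $\Gamma_\ast$, evaluated at $d$ and the $\hat x^j$, plus one term
\[
\Lambda(1-q^j)\eta-A_{ji}^\top x^j
\]
for each player $j$ that reads $i$. Since $|x^j|\le1-q^j$, this term lies in $\cN$. It vanishes if $j$ plays $\omega$.

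(b) The field of $o$ is $\big(1-d_3-\ell_n(y^a(\hat x^a))\big)\eta$.

(c) The field of $0$ is
\[
\big(1-q^o+x^o_3+\Lambda'q^o\big)\eta+\sum_{\text{gates }j}\big(\Lambda'(1-q^j)\eta-A_{j0}^\top x^j\big).
\]
All its summands lie in $\cN$.

\smallskip
Apart from the terms with $\Lambda'$, the payoffs of the three-level players are bounded in absolute value by a constant $\Lambda_0$ that does not depend on $n$. Choose an integer $\Lambda'>\max(\Lambda,8\Lambda_0)$. Then we also have the following.

\smallskip
(d) If $d_3\ge\frac34$, the best responses of the gates have $q=1$, and those of $o$ have $q=0$. If $d_3\le\frac14$, the best responses of the gates have $q=0$, and those of $o$ have $q=1$.

\smallskip
Let $X^\circ$ be the profile in which all gates play $\omega$, while $o$ and $0$ play the qubit strategy $\eta$. At $X^\circ$, the fields of $o$ and $0$ are $\eta$ and $2\eta$. By (d), every player is using its unique best response, so $X^\circ$ is a Nash equilibrium. Let $X$ be any Nash equilibrium. The two sums $\sum_ip_i(X_i,X^\circ_{-i})$ and $\sum_ip_i(X^\circ_i,X_{-i})$ are nonpositive by the equilibrium conditions. They add up to zero, because each edge is zero-sum. Hence each $X_i$ is a best response to $X^\circ_{-i}$, and $X=X^\circ$.

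Assume that $n$ does not halt. We claim that the sets $S_i\cup\{\omega\}$ for the gates, $\{\omega,-\eta\}$ for $o$, and $\B$ for player $0$ are self-supporting. For $x\in S_i$, take the profile from Proposition~\ref{pr:complete}(1) and let all players that read $i$ play $\omega$. This is consistent, because none of them is read by $i$. By (a) and (d), the strategy $x$ is a best response. The strategy $\omega$ is a best response of a gate when $d=\eta$, and of $o$ when $d=0$. If $d=\eta$ and the signal of $a$ represents $n$, then the field of $o$ vanishes, so $-\eta$ is a best response of $o$. Finally, the field of $0$ vanishes when $o$ plays $-\eta$ and all gates play $\omega$. This proves (2).

Assume that $n$ halts. We first show by induction on $t$ that every strategy of a gate $i$ that survives $t$ rounds in $\widetilde\Gamma_n$ satisfies
\[
\hat x^i\in\conv R_i^{\ast,t}.
\]
This is clear for $t=0$. If it holds for $t$, then by (a) and Lemma~\ref{le:cone} the field $f$ of $i$ in the next round lies in $K_i^t+\cN\subseteq K_i^t$. A best response has $\hat x^i=(1-q^i)f/|f|+q^i\eta$, and both $f/|f|$ and $\eta$ lie in $R_i^{\ast,t+1}$. This completes the induction.

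By Proposition~\ref{pr:sound} and compactness, from some round on we have $\ell_n(y^a(\hat x^a))<0$ for all surviving strategies of $a$. By (b), one round later all strategies of $o$ satisfy $x^o=(1-q^o)\eta$. By (c), the field of $0$ is then a nonzero element of $\cN$, so after the next round $d_3\ge4/\sqrt{17}>\frac34$. By (d), in the following round only $\omega$ remains for the gates and only $\eta$ for $o$. One more round leaves $d=\eta$. This proves (1).
\end{proof}

\begin{remark}
In case (1), the number of rounds is not bounded by any computable function of $n$. Otherwise we could compute that many rounds by Lemma~\ref{le:basic} and decide whether $n$ halts.
\end{remark}

\section{Projections of rationalizable sets and the connection to quantum games}
\label{sec:universal}

By \cite{ittv}, every linear image of the set of Nash equilibria of a zero-sum semidefinite network game is the projection of a spectrahedron. For rationalizable strategies, Lemma~\ref{le:basic} imposes only a condition of computability. We show that for convex sets containing the origin there is no other condition.

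\begin{theorem}
\label{th:universal}
For a compact convex set $E\subseteq\R^k$ with $0\in E$, the following are equivalent.
\begin{enumerate}
\item $E$ is effectively closed.
\item $E=\pi(R_1)$ for a rational two-player zero-sum semidefinite game and a rational linear map $\pi$.
\item $E=\pi(\prod_iR_i)$ for a rational semidefinite network game and a rational linear map $\pi$.
\end{enumerate}
\end{theorem}

We first describe $E$ by a transition system. For a relation $\Omega\subseteq\R^m\times\R^m$, call a pair $(c_0,c_1)$ \emph{live} if there is an infinite sequence $c_0,c_1,c_2,\dots$ with all consecutive pairs in $\Omega$.

\begin{lemma}
\label{le:machine}
Let $E\subseteq[-1,1]^k$ be compact and effectively closed, with $0\in E$. There are a finite union $\Omega\subseteq\R^m\times\R^m$ of rational polytopes and a coordinate projection $v:\R^m\to\R^k$ such that
\[
E=\{0\}\cup\{v(c):(c,c')\text{ is live for some }c'\}.
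\]
\end{lemma}

\begin{proof}
Consider a counter machine with an additional register $w\in[-1,1]^k$ and a read instruction. This instruction chooses any $s\in\{\pm1\}^k$ with $2w-s\in[-1,1]^k$, replaces $w$ by $2w-s$, and branches according to $s$. Such an $s$ always exists. After reading $s_1,\dots,s_t$, the machine knows that the initial value of $w$ lies in the cube $\sum_{j\le t}2^{-j}s_j+2^{-t}[-1,1]^k$.

We let the machine stop if this cube is contained in one of the first $t$ boxes of the complement of $E$, and read again otherwise. Counter machines can carry out this test \cite{minsky}. If the initial value lies in $E$, then no run stops. Otherwise every run stops.

A configuration $c$ consists of the number of the current state, the values $2^{-l}\in[0,1]$ for the counter contents $l$, the register $w$, and a vector $v(c)\in[-1,1]^k$. An increment halves a value, a decrement doubles it, and a zero test distinguishes the value $1$ from the values in $[0,\frac12]$. So each instruction is a finite union of rational polytopes. We use a start state that is never entered again. Transitions out of it require zero counters and $w=v(c)$. In all other states we require $v(c)=0$. The live pairs that begin in the start state give exactly the points of $E$, and all other live pairs give $0$.
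\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Clearly (2) implies (3). In (3), the set $E$ is the intersection of the decreasing compact sets $\pi(\prod_iR_i^t)$. A closed rational box misses $E$ if and only if it misses one of these sets, and for each $t$ this is decidable by Lemma~\ref{le:basic}. Enumerating the interiors of such boxes proves (1).

Assume (1). After a rational scaling, we can take $\Omega$ from Lemma~\ref{le:machine}. We describe $\Omega$ by quadratic equations as follows. Introduce a variable $\theta_j$ for each polytope, with $\theta_j^2=\theta_j$ and $\sum_j\theta_j=1$. For each inequality $\varphi(c,c')\ge0$ of the $j$-th polytope, add the equation $\theta_j\varphi(c,c')=s^2$ with a new variable $s$. The solutions form a bounded set. With one more variable, we can therefore impose that the vector
\[
z=(1,c,c',\text{auxiliary variables})\in\R^D
\]
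satisfies $|z|^2=\rho$ for a large integer $\rho$. Call the solutions $z$ \emph{valid}. Their pairs $(c,c')$ are exactly the elements of $\Omega$. Homogenize with the first coordinate $z_0$. This gives rational symmetric matrices $Q_j$ such that the nonzero real solutions of $z^\top Q_jz=0$, for all $j$, are the multiples of valid vectors. Indeed, the equation $|z|^2=\rho z_0^2$ excludes $z_0=0$.

For $x,y\in\C^D$, define
\begin{align*}
\Phi(x,y)&=|x\wedge y|^2+|\bar x\wedge y|^2+\sum_j|x^\top Q_jy|^2,\\
\Psi(x,y)&=|x_0\,c'(y)-y_0\,c(x)|^2 .
\end{align*}
Both are rational bilinear functions of $(xx^\dagger,yy^\dagger)$, and we extend them to all Hermitian matrices. They are nonnegative on pairs of positive semidefinite matrices. We scale them to be at most $1$ on density matrices. For nonzero $x$ and $y$, we have $\Phi(x,y)=0$ if and only if both are multiples of the same valid vector. For valid $x$ and $y$, we have $\Psi(x,y)=0$ if and only if $c(x)=c'(y)$. From now on we identify a valid vector with the rank-one density matrix that it spans.

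Each player chooses a density matrix on $\C\oplus\C^D\oplus\C^D$. We call the first basis state the \emph{sink}, and we number the other two blocks by $0$ and $1$. The payoffs depend only on the diagonal blocks. The payoff of player~1, who chooses the row, is the bilinear extension of the following table, and player~2 receives its negative.
\[
\begin{array}{c|ccc}
 & \text{sink} & y\text{ in block }0 & y\text{ in block }1\\ \hline
\text{sink} & 0 & 1 & 1\\
x\text{ in block }0 & -1 & 1-\Phi(x,y) & -1+\Psi(x,y)\\
x\text{ in block }1 & -1 & -1+\Psi(x,y) & 1-\Phi(x,y)
\end{array}
\]
Write $X_{\mathrm s},X^{(0)},X^{(1)}$ for the diagonal blocks of a strategy $X$ of player~1, and similarly for a strategy $Y$ of player~2. Against $Y$, a unit vector $x$ in block $l$ earns less than the sink by
\[
Y_{\mathrm s}+\Phi(x,Y^{(l)})+\big(2\tr Y^{(1-l)}-\Psi(x,Y^{(1-l)})\big).
\]
This is nonnegative, and it vanishes if and only if $Y$ is a valid vector in block $l$ and $x$ spans the same line. Against $X$, a unit vector $y$ in block $l$ earns less than the sink by
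\[
X_{\mathrm s}+\big(2\tr X^{(l)}-\Phi(X^{(l)},y)\big)+\Psi(X^{(1-l)},y).
\]
This is nonnegative, and it vanishes if and only if $X$ is supported on block $1-l$ and $\Psi(X^{(1-l)},y)=0$. In particular, the sink is always a best response for both players.

We now determine $R_1$. A rank-one matrix lies in $\conv R_2$ only if it lies in $R_2$. So, by Lemma~\ref{le:basic}, $R_1$ consists of the sink and of all density matrices supported on the span of the sink and $z$, where $z$ runs through the valid vectors that belong to $R_2$ in one of the blocks.

Let $z$ be such a vector in block $l$. It is a best response to some $X\in\conv R_1$. Then $X$ is supported on block $1-l$, so it is a convex combination of valid vectors in that block that belong to $R_2$. Each of them, say $z'$, satisfies $\Psi(z',z)=0$, that is, $c(z')=c'(z)$. Repeating this step shows that the pair $(c(z),c'(z))$ is live. Conversely, the sink together with all valid vectors with live pairs, in both blocks and for both players, is a self-supporting family. Hence the vectors $z$ in the description of $R_1$ are exactly the valid vectors with live pairs.

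Finally, let $\pi(X)$ be $\rho$ times the real part of those entries in the first row of $X^{(0)}+X^{(1)}$ that correspond to the coordinates $v(c)$. On the density matrices supported on the span of the sink and $z$, the map $\pi$ takes exactly the values in the segment from $0$ to $v(c(z))$. Since $E$ is convex and contains $0$, Lemma~\ref{le:machine} gives $\pi(R_1)=E$.
\end{proof}

\begin{example}
Let $\xi=1-\sum_{n\text{ halts}}4^{-n}$. The interval $[0,\xi]$ is effectively closed, but $\xi$ is not a computable number. Thus there is a single rational two-player zero-sum game in which the maximum of a rational linear function over $R_1$ cannot be approximated to arbitrary prescribed accuracy by any algorithm. In contrast, the sink is the unique optimal strategy of each player in this game.
\end{example}

\medskip
\noindent
{\bf Interpretation for quantum games.}
The games of this paper can be played in one round. Each player sends copies of a state to the referees on the incident edges, and every referee measures a fixed observable \cite{jain-watrous,ittv}. Other undecidable problems in quantum information involve an unbounded resource, such as the shared entanglement in nonlocal games \cite{mipstar} or the length of a sequence of measurements \cite{emg}. In Theorems~\ref{th:qubit} and~\ref{th:zerosum}, the number of players and all dimensions are fixed, and the players share no entanglement. What is unbounded is the depth to which the players reason about each other.

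\section{Conclusion}

We have studied iterated dominance in semidefinite network games. It is decidable for real symmetric strategies of size two and undecidable for Hermitian ones. In the zero-sum case, a semidefinite program finds the Nash equilibria. Yet with three levels per player, no algorithm can tell whether common knowledge of rationality forces the players to use them. Without a bound on the size, two zero-sum players can generate every effectively closed compact convex set containing the origin.

Two cases are left open by our arguments. The first is that of zero-sum networks with only one qubit per player, since our zero-sum construction uses a third level. The second is that of networks of real symmetric matrices of size three.

\begin{thebibliography}{99}

\bibitem{arieli}
I.~Arieli.
Rationalizability in continuous games.
\emph{J. Math. Econom.}, 46(5):912--924, 2010.

\bibitem{bpr}
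S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{bernheim}
B.~D. Bernheim.
Rationalizable strategic behavior.
\emph{Econometrica}, 52(4):1007--1028, 1984.

\bibitem{bostanci-watrous}
J.~Bostanci and J.~Watrous.
Quantum game theory and the complexity of approximating quantum Nash equilibria.
\emph{Quantum}, 6:882, 2022.

\bibitem{ccdp}
Y.~Cai, O.~Candogan, C.~Daskalakis, and C.~Papadimitriou.
Zero-sum polymatrix games: A generalization of minmax.
\emph{Math. Oper. Res.}, 41(2):648--655, 2016.

\bibitem{conitzer-sandholm}
V.~Conitzer and T.~Sandholm.
Complexity of (iterated) dominance.
In \emph{Proc. 6th ACM Conference on Electronic Commerce}, pages 88--97, 2005.

\bibitem{conway}
J.~H. Conway.
FRACTRAN: A simple universal programming language for arithmetic.
In \emph{Open Problems in Communication and Computation}, pages 4--26. Springer, 1987.

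\bibitem{dufwenberg-stegeman}
M.~Dufwenberg and M.~Stegeman.
Existence and uniqueness of maximal reductions under iterated strict dominance.
\emph{Econometrica}, 70(5):2007--2023, 2002.

\bibitem{emg}
J.~Eisert, M.~P. M\"uller, and C.~Gogolin.
Quantum measurement occurrence is undecidable.
\emph{Phys. Rev. Lett.}, 108:260501, 2012.

\bibitem{eitt}
J.~Elliott, C.~Ickstadt, T.~Theobald, and E.~Tsigaridas.
On the equivalence of semidefinite programming and zero-sum semidefinite games.
arXiv:2604.22495, 2026.

\bibitem{hochman}
M.~Hochman.
On the dynamics and recursive properties of multidimensional symbolic systems.
\emph{Invent. Math.}, 176(1):131--167, 2009.

\bibitem{itt}
C.~Ickstadt, T.~Theobald, and E.~Tsigaridas.
Semidefinite games.
arXiv:2202.12035, 2022.

\bibitem{ittv}
C.~Ickstadt, T.~Theobald, E.~Tsigaridas, and A.~Varvitsiotis.
Semidefinite network games: multiplayer minimax and complementarity problems.
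arXiv:2310.20333, 2023.

\bibitem{lemke-howson}
C.~Ickstadt, T.~Theobald, E.~Tsigaridas, and A.~Varvitsiotis.
Nash equilibria in semidefinite games and Lemke-Howson paths.
arXiv:2506.11940, 2025.

\bibitem{jain-watrous}
R.~Jain and J.~Watrous.
Parallel approximation of non-interactive zero-sum quantum games.
In \emph{Proc. 24th IEEE Conference on Computational Complexity}, pages 243--253, 2009.

\bibitem{mipstar}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
$\mathrm{MIP}^*=\mathrm{RE}$.
arXiv:2001.04383, 2020.

\bibitem{kpt}
D.~E. Knuth, C.~H. Papadimitriou, and J.~N. Tsitsiklis.
A note on strategy elimination in bimatrix games.
\emph{Oper. Res. Lett.}, 7(3):103--107, 1988.

\bibitem{kcg}
P.~Koiran, M.~Cosnard, and M.~Garzon.
Computability with low-dimensional dynamical systems.
\emph{Theoret. Comput. Sci.}, 132:113--128, 1994.

\bibitem{lpsv}
W.~Lin, G.~Piliouras, R.~Sim, and A.~Varvitsiotis.
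No-regret learning and equilibrium computation in quantum games.
arXiv:2310.08473, 2023.

\bibitem{milgrom-roberts}
P.~Milgrom and J.~Roberts.
Adaptive and sophisticated learning in normal form games.
\emph{Games Econom. Behav.}, 3(1):82--100, 1991.

\bibitem{minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{moore}
C.~Moore.
Unpredictability and undecidability in dynamical systems.
\emph{Phys. Rev. Lett.}, 64(20):2354--2357, 1990.

\bibitem{moulin}
H.~Moulin.
Dominance solvability and Cournot stability.
\emph{Math. Social Sci.}, 7(1):83--102, 1984.

\bibitem{pearce}
D.~G. Pearce.
Rationalizable strategic behavior and the problem of perfection.
\emph{Econometrica}, 52(4):1029--1050, 1984.

\end{thebibliography}

\end{document}
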